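# Bandwidth chaos in profile forward regression screening with ultra-high dimensional independent Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Profile forward regression (PFR) screens the linear predictors of a varying coefficient partially linear model after smoothing out the coefficient functions. In simulations it performs like the oracle that knows these functions, and its performance hardly depends on the bandwidth. We ask whether these procedures select the same variables. We assume standard smoothing conditions, Gaussian errors, independent Gaussian linear predictors that are independent of the other covariates, a fixed number of sufficiently strong signals, and $n^{1+\epsilon}\le p\le\exp(n^{1/3-\epsilon})$. We prove that after $k$ steps, where $k\to\infty$ and $k\le n/2$, the number of variables shared by PFR and the oracle has exact order $\min(k,n/\ln^2p)$. The shared fraction tends to one if and only if $k\ln^2p/n\to0$, and to zero if and only if $k\ln^2p/n\to\infty$. The same law holds for PFR with two bandwidths $h$ and $rh$, for every fixed $r>1$, provided that also $h\ln^2p\le n^{-\epsilon}$.

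*Key words:* Varying coefficient partially linear model; profile forward regression; variable screening; bandwidth; stability; chaos

*AMS 2010 subject classifications:* primary 62G08; secondary 62J05, 60G15

## 1. Introduction

Variable screening is now the usual first stage in the analysis of data with far more predictors than observations. Its output is a list of candidates, which is passed to a finer selection method or to a laboratory. Fan and Lv [7] required that the list contain all relevant predictors with probability tending to one, and suggested lengths such as $n/\ln n$.

Wang [19] established this property for forward regression (FR), combined with the extended Bayesian information criterion (EBIC) of Chen and Chen [4]. Cheng et al. [5] treated varying coefficient models, and Liang et al. [11] treated partially linear models. Li et al. [9] recently allowed for measurement error. Building on the profile technique of Fan and Huang [6], Li et al. [10] developed profile forward regression (PFR) for the model

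$$Y=\boldsymbol X^\top\boldsymbol\alpha(U)+\boldsymbol Z^\top\boldsymbol\beta+\varepsilon. \tag{1.1}$$

Here $U$ is univariate, $\boldsymbol\alpha$ is a vector of $q$ unknown functions with $q$ fixed, and $\boldsymbol\beta\in\mathbb R^p$ is sparse with $p\gg n$.

The simulations in [10] support two further conclusions. PFR performs like the oracle that applies FR to $Y-\boldsymbol X^\top\boldsymbol\alpha(U)$, and it is insensitive to the bandwidth. Both conclusions rest on averages computed separately for each procedure. We ask the corresponding question for a single data set: *how long can the list be before its content depends on the smoothing step?*

The stability of variable selection has been studied from several directions. Breiman [2] demonstrated the instability of subset selection, and Xu et al. [20] proved a worst-case conflict between sparsity and stability. Kalousis et al. [8] and Nogueira et al. [14] studied measures of agreement between selected sets. Meinshausen and Bühlmann [13] and Ma and Sun [12] stabilized selection by randomization, and the preprint [16] gives limits on reproducibility under size and power requirements. For independent Gaussian designs, Su [17] located the first irrelevant variable on the FR path. We are not aware of a published result that determines the overlap of two long forward paths computed from the same data.

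In this paper, we determine the order of that overlap for independent Gaussian predictors. Under the conditions of Section 3, two lists nearly coincide as long as their length is $o(n/\ln^2p)$. They then separate, and they share only $O(n/\ln^2p)$ variables even after $n/2$ steps. The order of this threshold does not depend on the bandwidth. As in the theory of disordered systems (see Chatterjee [3]), we call this loss of overlap under a vanishing perturbation chaos.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Section 2 defines the procedures and Section 3 states the results. Section 4 applies them to the usual bandwidth rule. All proofs are in the Appendix.

## 2. Profile forward regression and the overlap of two lists

Take an independent sample of size $n$ from (1.1). Let $\boldsymbol Y$ and $\boldsymbol\varepsilon$ be the response and error vectors, and let $\boldsymbol m$ have entries $\boldsymbol X_i^\top\boldsymbol\alpha(U_i)$. Let $\mathbf Z$ be the matrix of linear predictors, with columns $z_1,\dots,z_p\in\mathbb R^n$. The true model is $\mathcal M_{\mathcal T}=\{j:\beta_j\ne0\}$, of size $p_0$.

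For a kernel $K$ and bandwidth $h$, put $K_h=K(\cdot/h)/h$ and $\mathbf W_u=\mathrm{diag}\{K_h(U_i-u)\}$. Let $\mathbf D_u$ have rows $(\boldsymbol X_i^\top,h^{-1}(U_i-u)\boldsymbol X_i^\top)$. The local linear smoothing matrix $\mathbf S_h$ has $i$th row

$$(\boldsymbol X_i^\top,\mathbf 0^\top)(\mathbf D_{U_i}^\top\mathbf W_{U_i}\mathbf D_{U_i})^{-1}\mathbf D_{U_i}^\top\mathbf W_{U_i}.$$

A *profile* is a pair $(\mathbf A,\boldsymbol b)\in\mathbb R^{n\times n}\times\mathbb R^n$ that depends on the sample only through the $(U_i,\boldsymbol X_i)$. It defines the following algorithm.

1. Form the response $\mathbf A(\mathbf Z\boldsymbol\beta+\boldsymbol\varepsilon)+\boldsymbol b$ and the predictors $\mathbf Az_j$. Set $\mathcal M^{(0)}=\emptyset$.
2. Obtain $\mathcal M^{(k)}$ by adding to $\mathcal M^{(k-1)}$ the predictor that most reduces the residual sum of squares.

The oracle has profile $(\mathbf I,\mathbf 0)$. PFR with bandwidth $h$ has profile $(\mathbf I-\mathbf S_h,(\mathbf I-\mathbf S_h)\boldsymbol m)$, so that its response is $(\mathbf I-\mathbf S_h)\boldsymbol Y$. For two profiles, labelled 0 and 1 and applied to the same sample, the *overlap* is

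$$\mathrm{OV}(k)=|\mathcal M_0^{(k)}\cap\mathcal M_1^{(k)}|.$$

## 3. Theoretical properties

We use the following conditions, in which $\epsilon>0$ is an arbitrarily small constant.

(C1) $U$ has a continuous positive density $f_U$ on $[0,1]$. The matrix $\Gamma(u)=\mathrm E(\boldsymbol X\boldsymbol X^\top|U=u)$ is continuous and positive definite, and $\mathrm E(\|\boldsymbol X\|^4|U)$ is bounded.

(C2) $\boldsymbol\alpha$ is twice continuously differentiable.

(C3) $K$ is a symmetric Lipschitz density on $\mathbb R$ supported in $[-1,1]$. The bandwidth is nonrandom, with $nh^6\to0$ and $nh^3\to\infty$.

(C4) $\boldsymbol Z\sim\mathcal N(0,\mathbf I_p)$, $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $(U,\boldsymbol X)$ are mutually independent, and $\sigma>0$ is fixed.

(C5) $n^{1+\epsilon}\le p\le\exp(n^{1/3-\epsilon})$.

(C6) $p_0$ is fixed, $\|\boldsymbol\beta\|$ is bounded, and $n\beta_{\min}^2/\ln p\to\infty$, where $\beta_{\min}=\min_{j\in\mathcal M_{\mathcal T}}|\beta_j|$.

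Conditions (C1)–(C3) are of the usual kind for local linear profiling. Condition (C4) is restrictive, but it ensures that any instability cannot be attributed to collinearity. Condition (C5) covers the growth $\ln p= n^{3/10}$ permitted in [10]. Condition (C6) makes both procedures select the true model first.

**THEOREM 3.1.** *Assume* (C1)–(C6), *and compare PFR with the oracle. There are constants $0<c<C<\infty$ such that the following hold for every sequence $k\to\infty$ with $k\le n/2$.*

(i) *With probability tending to one,*
$$c\min\Big(k,\frac n{\ln^2p}\Big)\le \mathrm{OV}(k)\le C\min\Big(k,\frac n{\ln^2p}\Big).$$

(ii) *$\mathrm{OV}(k)/k\to1$ in probability if and only if $k\ln^2p/n\to0$.*

(iii) *$\mathrm{OV}(k)/k\to0$ in probability if and only if $k\ln^2p/n\to\infty$.*

REMARK 1. The scale can be explained informally. Each step turns the residual through an angle of order $(\ln p/n)^{1/2}$. The largest of $p$ scores are renewed once the total angle reaches $(\ln p)^{-1/2}$, which takes $n/\ln^2p$ steps. This does not by itself separate two paths, since their residuals could turn together. The proof shows that a disagreement of relative size $x$ produces one of size about $\sqrt x$, and that this happens faster when $x$ is smaller.

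The next theorem compares two procedures that can both be computed from the data.

**THEOREM 3.2.** *Assume* (C1)–(C6) *and $h\ln^2p\le n^{-\epsilon}$. Fix $r>1$, and compare PFR with bandwidth $h$ to PFR with bandwidth $rh$. Then* (i)–(iii) *hold, with constants that may depend on $r$.*

Both theorems follow from a result that is not tied to local linear smoothing.

**THEOREM 3.3.** *Assume* (C4)–(C6). *Suppose that two profiles satisfy the following with probability tending to one, for constants $c_0,C_0>0$ and a sequence $\delta_n\to0$.*

(P1) *For $i=0,1$, $\|\mathbf A_i\|\le C_0$ and $\|\mathbf A_i-\mathbf I\|_F^2+\|\boldsymbol b_i\|^2\le\delta_n n/\ln p$.*

(P2) *Either* (a) *profile 0 is the oracle and $\mathbf A_1$ is singular, or* (b) *$\|\mathbf A_0\xi\|^2\ge\|\mathbf A_1\xi\|^2+c_0\|\xi\|^2$ for all $\xi$ in a subspace of dimension at least $n^\epsilon\ln^2p$.*

*Then* (i)–(iii) *hold.*

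REMARK 2. The extra restriction on $p$ in Theorem 3.2 is used only to produce the first disagreements between the paths. We do not know whether it can be removed.

## 4. Application to the choice of bandwidth

Li et al. [10] compared bandwidths proportional to $n^{-1/5}$ in the ratios $1:1.5:2$, using independent normal predictors. Take three nonrandom bandwidths of this form, and assume (C1)–(C6) with $\ln p\le n^{1/10-\epsilon}$. Run the three PFR algorithms and the oracle for $\lfloor n/\ln n\rfloor$ steps.

With probability tending to one, all four lists contain the true model, yet any two of them share a fraction of exact order $\ln n/\ln^2p$. This is compatible with the simulations in [10], which concern the short models chosen by EBIC.

For the birth weight data in [10], $n=64$ and $p=5869$, so $n/\ln^2p\approx0.85$. Our theorems are asymptotic and do not cover correlated genes, and we have not reanalysed these data. They suggest that genes ranked beyond the EBIC cut-off should be checked under a second bandwidth.

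## 5. Appendix

We drop boldface. The letters $c,C$ denote positive constants that may change from line to line, and $n$ is large. We work on the event where (P1) and (P2) hold, except in Lemma 5.1. Bernstein's inequality, Gaussian concentration, and the Sudakov–Fernique, Chevet and Gordon inequalities can be found in [1, 18]. Put

$$L=\ln p,\quad N=p-p_0,\quad\theta=\sqrt{L/n},\quad \eta=n^{-\epsilon}L^{-1/2},$$
$$T=\lceil n/L^2\rceil,\quad n_0=\lceil n/L^{3/2}\rceil,\quad\bar n=\lfloor n/2\rfloor.$$

Then $\theta^2T\asymp1/L$, and (C5) gives $\theta\sqrt L=o(\eta)$.

Let $\phi$ and $\bar\Phi$ be the standard normal density and tail. Define $t_\circ$ and $t_*$ by $N\bar\Phi(t_\circ)=n$ and $N\bar\Phi(t_*)=T$. Both are of order $\sqrt L$. For $s\le s'$ of order $\sqrt L$, we often use

$$\ln\{\bar\Phi(s)/\bar\Phi(s')\}\asymp\sqrt L\,(s'-s),\qquad\phi(s)\asymp\sqrt L\,\bar\Phi(s). \tag{5.1}$$

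By Lemma 5.2 below, we may start both paths at $\mathcal M_{\mathcal T}$. Number the subsequent steps $0,1,\dots$, and let $M^i_l$ be the set of the $l$ irrelevant variables that path $i$ selects before step $l$. Let $Q^i_l$ project onto the orthogonal complement of $\{A_iz_j:j\in\mathcal M_{\mathcal T}\cup M^i_l\}$. Define

$$B^i_l=Q^i_lA_i,\quad\nu^i_l=\|B^i_l\|_F,\quad e^i_l=Q^i_l(A_i\varepsilon+b_i),\quad a^i_l=A_i^\top e^i_l,\quad\rho^i_l=a^i_l/\|a^i_l\|.$$

By (P1), $A_i$ has rank $n-o(n)$, so $a^i_l\neq0$ almost surely for $l\le\bar n$. Also $\nu^i_l=\sqrt{n-l}+o(\sqrt n)$. Step $l$ selects the column that maximizes the score

$$f^i_l(z)=\nu^i_l|\langle z,\rho^i_l\rangle|/\|B^i_lz\|\qquad(0/0=0).$$

Let $t^i_l$ be the winning score, and define

$$\mathcal H^i_l=\{z\in\mathbb R^n:f^i_l(z)\ge t^i_l\},\qquad\mathcal E^i_k=\bigcup_{l<k}\mathcal H^i_l.$$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $\mu=N\gamma$. These measures are always evaluated with the data held fixed. Finally, write $\mathrm{dist}(\rho,\rho')=\min_\pm\|\rho\pm\rho'\|$.

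### 5.1. Some lemmas

**LEMMA 5.1.** *Under* (C1)–(C3), *with probability tending to one, $I-S_h$ is singular and*
$$\|S_h\|\le C,\qquad\|S_h\|_F^2\le C/h,\qquad\|(I-S_h)m\|^2\le Cnh^4.$$
*For fixed $r>1$, also $\|(I-S_{rh})\xi\|^2\ge\|(I-S_h)\xi\|^2+c\|\xi\|^2$ on a subspace of dimension at least $c/h$.*

*Proof.* Divide $[0,1]$ into cells whose length is an arbitrarily small fixed multiple of $h$. Apply Chebyshev's inequality to the sum of $X_kX_k^\top$ over each cell. The total failure probability is $O\{1/(nh^2)\}$. Hence

$$\frac1{nh}\sum_k\varphi\Big(\frac{U_k-u}h\Big)X_kX_k^\top=f_U(u)\Gamma(u)\int_{-u/h}^{(1-u)/h}\varphi+o_P(1), \tag{5.2}$$

uniformly in $u$ and in functions $\varphi$ with a common Lipschitz constant and a common compact support. It follows that the smallest eigenvalue of $n^{-1}D_u^\top W_uD_u$ is uniformly bounded below. It also follows that $\sum_k\|X_k\|^2\mathbf 1(|U_k-u|\le h)\le Cnh$ and

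$$|(S_h)_{ik}|\le C(nh)^{-1}\|X_i\|\|X_k\|\mathbf 1(|U_i-U_k|\le h).$$

Schur's test with weights $\|X_k\|$ bounds the operator norm, and summing squares bounds the Frobenius norm. The smoother reproduces linear coefficient functions exactly. Thus $I-S_h$ annihilates the vector $(X_{k1})_k$, and Taylor's formula gives $|\{(I-S_h)m\}_i|\le Ch^2\|X_i\|$.

For the last claim, take a smooth compactly supported $g\neq0$ and $u\in[1/4,3/4]$. Put $\xi_k=X_{k1}g\{(U_k-u)/h\}$. By (5.2),

$$(S_{rh}\xi)_k=X_{k1}(K_r*g)\{(U_k-u)/h\}+o_P(1)\|X_k\|,$$

and this entry vanishes unless $|U_k-u|\le Ch$. Therefore, uniformly in $u$,

$$\|(I-S_{rh})\xi\|^2/\|\xi\|^2=\|g-K_r*g\|_{2}^2/\|g\|_{2}^2+o_P(1).$$

The same holds with $r=1$. If $g$ is dilated by a factor tending to infinity, Taylor's formula shows that $\|g-K_r*g\|_2^2/\|g-K*g\|_2^2\to r^4>1$. A sufficiently wide fixed $g$ therefore gives the required inequality for $\xi$.

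Now take at least $c/h$ centres $u$, spaced by a large multiple of $h$. The vectors for different centres have disjoint supports, and so do their images. The inequality thus holds on their span. □

**LEMMA 5.2.** *With probability tending to one, both algorithms of Theorem 3.3 select $\mathcal M_{\mathcal T}$ in their first $p_0$ steps. Moreover, $\|\rho^0_0-\rho^1_0\|=o_P(L^{-1/2})$.*

*Proof.* Omit the index $i$, and let $F$ have columns $Az_j$, $j\in\mathcal M_{\mathcal T}$. By (P1) and independence, $F^\top F/n\to I$ in probability and $F^\top(A\varepsilon+b)=O_P(\sqrt n)$. Hence, at each of the finitely many proper submodels of $\mathcal M_{\mathcal T}$, some relevant variable reduces the residual sum of squares by at least $cn\beta_{\min}^2$. The irrelevant columns are independent of these fits. A Gaussian union bound shows that their largest reduction is $O_P(L)$, so (C6) gives the first claim.

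The projection of $A\varepsilon+b$ onto the columns of $F$ has norm $O_P(1)$. Thus

$$\|a_0-\varepsilon\|^2=O_P(1+\|A-I\|_F^2+\|b\|^2)=o_P(n/L),$$

which gives the second claim. □

**LEMMA 5.3.** *Except with probability at most $p^{-2}$, the following hold for all $i,i'\in\{0,1\}$, all $l,l'\le\bar n$ and all irrelevant $j\notin M^i_l\cup M^{i'}_{l'}$:*

$$|\langle z_j,\rho^i_l\pm\rho^{i'}_{l'}\rangle|\le C\sqrt L\,\|\rho^i_l\pm\rho^{i'}_{l'}\|,\qquad\big|\|B^i_lz_j\|-\nu^i_l\big|\le C\sqrt L, \tag{5.3}$$

$$\|\rho^i_l-\rho^i_{l'}\|\le C\theta|l-l'|^{1/2}. \tag{5.4}$$

*Further, put $z_0=\varepsilon/\sigma$, let $Z_J$ have columns $z_j$, $j\in J$, and let $F$ be a matrix determined by the $(U_k,X_k)$. With probability tending to one, for all nonempty $J\subset\{0,\dots,p\}$,*

$$\|FZ_J\|\le C\big(\|F\|_F+\|F\|\sqrt{|J|L}\big),\qquad s_{\min}(Z_J)\ge\sqrt n-C\sqrt{|J|L}, \tag{5.5}$$

*where $s_{\min}$ is the smallest singular value.*

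*Proof.* Run both paths with column $j$ removed. The new paths are independent of $z_j$, and each agrees with the original path until that path selects $j$. Gaussian concentration and a union bound therefore give (5.3).

The vectors $e_k-e_{k+1}$ of a path are mutually orthogonal. If $j$ is selected at step $k$, then (5.3) gives

$$\|e_k-e_{k+1}\|^2=\langle z_j,a_k\rangle^2/\|B_kz_j\|^2\le C\theta^2\|a_k\|^2.$$

Hence $\|a_l-a_{l'}\|^2\le C'\theta^2\sum_{l\le k<l'}\|a_k\|^2$ for $l<l'$. If $C'\theta^2(l'-l)\le1/4$, induction gives $\|a_k\|\le2\|a_l\|$ for $l\le k\le l'$, and (5.4) follows. Otherwise (5.4) is trivial.

Finally, (5.5) follows from the Chevet and Gordon inequalities, Gaussian concentration, and a union bound over the at most $(p+1)^{s}$ sets of each size $s$. □

The next lemma converts numbers of selected variables into Gaussian volumes. It is a binomial version of the stopping set property of Poisson processes; see Zuyev [21]. Write $x\approx y$ if $|x-y|\le C(\sqrt{y\ln n}+\ln n)$.

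**LEMMA 5.4.** *With probability tending to one, for $i\ne i'$, all $k'\le k\le\bar n$ and all $\bar k\le\bar n$,*

$$\mu(\mathcal E^i_k\setminus\mathcal E^i_{k'})\approx k-k',\qquad\mu(\mathcal E^i_k\setminus\mathcal E^{i'}_{\bar k})\approx|M^i_k\setminus M^{i'}_{\bar k}|.$$

*For any sequence $k\to\infty$ with $k\le\bar n$, both $\mu(\mathcal E^i_k)/k$ and $\mu(\mathcal E^0_k\cup\mathcal E^1_k)/|M^0_k\cup M^1_k|$ tend to one in probability.*

*Proof.* Condition on everything except the irrelevant columns. Run path $i'$ for $\bar k$ steps, and then run path $i$. Carry out each step by lowering $t$ from infinity until the set where the current score is at least $t$ contains a column.

The union of the sets inspected so far increases. Its Gaussian measure increases continuously, because the level sets of the scores are null. After the last step, continue along any continuous exhaustion of $\mathbb R^n$.

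Let $V_s$ be the measure of the union when the $s$th distinct column is met, with $V_0=0$. Given the history up to that moment, the other columns are independent with law $\gamma$ conditioned on the complement of the union. Indeed, the history imposes exactly this constraint on each of them. The growth of the union until the next new column is determined by the history. Hence

$$\Pr(V_{s+1}>x\mid\text{history})=\{(1-x)/(1-V_s)\}^{N-s},\qquad V_s\le x\le1.$$

So the $V_s$ are distributed as the order statistics of $N$ independent uniform variables. Bernstein's inequality gives $N(V_s-V_{s'})\approx s-s'$ for all $s'\le s\le n+1$, except with probability $n^{-2}$. Also $\sup_{s\ge k}|NV_s/s-1|\to0$ in probability when $k\to\infty$.

After $k$ steps of path $i$, the union is $\mathcal E^{i'}_{\bar k}\cup\mathcal E^i_k$. Its measure lies in $[V_s,V_{s+1}]$, where $s=|M^{i'}_{\bar k}\cup M^i_k|$. Taking differences, with a union bound over $i$ and $0\le\bar k\le\bar n$, proves the lemma. □

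From now on we work on the events of these lemmas. By (5.3), $t^i_l\le C\sqrt L$. Since $\theta\sqrt L=o(\eta)$, every $z$ with $\|B^i_lz\|=\nu^i_l+O(\sqrt L)$ satisfies

$$|\langle z,\rho^i_l\rangle|\ge t^i_l+\eta\ \Longrightarrow\ z\in\mathcal H^i_l\ \Longrightarrow\ |\langle z,\rho^i_l\rangle|\ge t^i_l-\eta. \tag{5.6}$$

By Gaussian concentration, (5.6) holds for all $i$ and $l$ outside a set of $\mu$-measure at most 1. Lemma 5.4 then gives $2N\bar\Phi(t^i_l+\eta)\le n+1$, so $t^i_l-\eta\ge t_\circ$ for $l<\bar n$. In particular,

$$|\langle z_j,\rho^i_l\rangle|\ge t_\circ\quad\text{if path } i\text{ selects } j\text{ at step } l. \tag{5.7}$$

The following estimates are of the type used in the double sum method for Gaussian extremes; see Piterbarg [15].

**LEMMA 5.5.** *Let $t\asymp\sqrt L$.*

(a) *Let $\mathcal V$ be a finite set of vectors of norm at most $\varsigma\in[1/2,1]$. Suppose that $\omega=\sqrt L\int\max_{v\in\mathcal V}|\langle z,v-v_0\rangle|\,\gamma(dz)$ is bounded, for some $v_0\in\mathcal V$. Then*
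$$\gamma\Big\{\max_{v\in\mathcal V}|\langle z,v\rangle|\ge t\Big\}\le2\bar\Phi(t/\varsigma)e^{C\omega}.$$

(b) *Let $I,I'$ be blocks of at most $T$ consecutive steps of paths $i,i'$, possibly the same path, that satisfy* (5.4). *Let $\delta\ge0$. The set of $z$ such that*
$$|\langle z,\rho^i_l\rangle|+|\langle z,\rho^{i'}_{l'}\rangle|\ge2t\quad\text{for some }(l,l')\in I\times I'\text{ with }\mathrm{dist}(\rho^i_l,\rho^{i'}_{l'})\ge\delta$$
*has $\gamma$-measure at most $C\bar\Phi(t)e^{-cL\delta^2}$.*

*Proof.* (a) Split $z$ into its coordinate $x$ along $v_0$ (any direction if $v_0=0$) and an orthogonal part $z'$. Then $|\langle z,v\rangle|\le\varsigma|x|+R$, where $R=\max_v|\langle z',v-v_0\rangle|$ is independent of $x$. The probability is thus at most $2\mathrm E\bar\Phi\{(t-R)/\varsigma\}$.

For $s,y\ge0$ we have $\bar\Phi(s-y)\le\bar\Phi(s)e^{(s+1)y}$. The mean and the Lipschitz constant of $R$ are both at most $C\omega/\sqrt L$. Gaussian concentration therefore bounds the resulting exponential moment by $e^{C\omega}$.

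(b) By (5.4) and the Sudakov–Fernique comparison with a random walk,

$$\int\max_{l\in I}|\langle z,\rho^i_l-\rho^i_{l_0}\rangle|\,\gamma(dz)\le C\theta\sqrt{|I|},\qquad l_0\in I. \tag{5.8}$$

For each sign, apply (a) to the vectors $(\rho^i_l\pm\rho^{i'}_{l'})/2$ of the admissible pairs, with $\varsigma^2=1-\delta^2/4$. The set is empty unless $\delta\le\sqrt2$, and $\omega\le C$ by (5.8). Now use (5.1). □

Up to step $n_0$, all the directions $\rho^i_l$ lie within $CL^{-1/4}$ of one another, by (5.4) and Lemma 5.2. In this range, dist is the Euclidean distance.

Take $j\in M^0_{n_0}\cup M^1_{n_0}$. By the normal equations, (5.3) and (5.7), there are $\bar z_j=\pm z_j$ and $\pi_j\asymp\sqrt L$ such that, uniformly in $j$, $i$ and $l\le n_0$,

$$\langle\bar z_j,\rho^i_l\rangle=\begin{cases}0,&j\in M^i_l,\\ \pi_j+o(\sqrt L),&j\notin M^i_l.\end{cases} \tag{5.9}$$

By (5.5) with $F=I$, any signed sum of $s\le4n_0$ distinct columns has norm at most $C\sqrt{ns}$. Test $\rho^i_l-\rho^{i'}_{l'}$ against the sum of the $\bar z_j$ over the larger of the two set differences. This gives

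$$\|\rho^i_l-\rho^{i'}_{l'}\|^2\ge c\theta^2|M^i_l\,\triangle\,M^{i'}_{l'}|\ge c\theta^2|l-l'|,\qquad l,l'\le n_0. \tag{5.10}$$

**LEMMA 5.6.** *There is a constant $C_1$ such that $t^i_l\ge t_*-C_1/\sqrt L$ for all $l<n_0$. For $1\le\lambda\le\sqrt{\ln n}$, every block of $\lceil T/\lambda\rceil$ consecutive steps of path $i$ before $n_0$ contains a step with $t^i_l\le t_*+C_1\sqrt{\lambda/L}$.*

*Proof.* Omit $i$, and let $t=t_{l_0}$ be the smallest winning score before $n_0$. By (5.6), $\mu(\mathcal H_{l_0})\ge N\bar\Phi(t)-1$. Put $\mathcal E_k=\emptyset$ for $k\le0$. For a large constant integer $a$, Lemma 5.5(b) and (5.10) give

$$\mu(\mathcal H_{l_0}\cap\mathcal E_{l_0-aT})\le1+CN\bar\Phi(t)\sum_{s\ge a}e^{-cs}\le1+N\bar\Phi(t)/2.$$

Therefore $N\bar\Phi(t)/2-2\le\mu(\mathcal E_{l_0+1}\setminus\mathcal E_{l_0-aT})\le CT$, by Lemma 5.4. The first claim follows from (5.1).

If instead $t$ is the smallest winning score in the given block, Lemma 5.4, Lemma 5.5(a) and (5.8) give $T/(2\lambda)\le1+CN\bar\Phi(t)$. Hence $t\le t_*+C\ln(2\lambda)/\sqrt L$. □

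Fix a horizon $\bar k\le n_0$, and define

$$\mathfrak m(k)=\mu(\mathcal E^0_k\setminus\mathcal E^1_{\bar k})+\mu(\mathcal E^1_k\setminus\mathcal E^0_{\bar k}).$$

This measures the disagreements that arise before step $k$ and are still present at the horizon. The next lemma is the main step.

**LEMMA 5.7.** *Let $1\le\lambda\le\sqrt{\ln n}$, $\tau=\lceil T/\lambda\rceil$ and $W=\{k,\dots,k+3\tau-1\}$, where $k+3\tau\le\bar k$. Let $\{i,i'\}=\{0,1\}$, and assume one of the following.*

(a) *A unit vector $w$ satisfies $\langle w,\rho^i_l\rangle=0$ and $\langle w,\rho^{i'}_l\rangle\ge D$ for all $l\in W$, where $D\ge1/(\sqrt n\ln n)$.*

(b) *A subspace $V$ of dimension $d=\lceil n^\epsilon L^2\rceil$ satisfies, for all $\xi\in V$ and $l\in W$,*
$$\langle\xi,\rho^i_l\rangle=0,\qquad B^i_l\xi=A_i\xi,\qquad\|A_i\xi\|^2\ge\|A_{i'}\xi\|^2+c_0\|\xi\|^2/2.$$
*In this case put $D=\sqrt{Ld}/n$.*

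*Then*
$$\mathfrak m(k+3\tau)-\mathfrak m(k)\ge e^{-C\lambda^2}\,T\min(1,\sqrt L\,D).$$

*Proof.* For $\iota\in\{0,1\}$ put $\psi^\iota=\max_{l\in W}(f^\iota_l-t^\iota_l)$. Let $\mathcal D$ be the set of $z$ at which $\psi^0$ and $\psi^1$ have opposite signs and which lie in no $\mathcal H^\iota_l$ with $l\notin W$, $l<n_0$. The increment of $\mathfrak m$ is at least $\mu(\mathcal D)$.

By Lemma 5.6, choose $l_0\in[k+\tau,k+2\tau)$ with $t^i_{l_0}\le t_*+C_1\sqrt{\lambda/L}$, and put $u=\rho^i_{l_0}$. Below, $(\rho,B,\nu,f)$ ranges over the quantities attached to steps before $n_0$ on either path.

*Step 1: a translation that suppresses the steps outside $W$.* For each $\iota$, choose $\tau$ elements of $M^i_{l_0}\setminus M^\iota_k$ and $\tau$ elements of $M^\iota_{k+3\tau}\setminus M^i_{l_0}$. This is possible by counting. Let $J_-$ be the union of the choices of the first kind, and $J_+$ that of the second. Put

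$$g=\sum_{j\in J_+}\bar z_j-\sum_{j\in J_-}\bar z_j.$$

By (5.9), each of the at most $4\tau$ terms contributes at most $o(\sqrt L)$ to $\langle g,\rho^\iota_l-u\rangle$. A term with $j\in M^\iota_l\triangle M^i_{l_0}$ contributes at most $-c\sqrt L$, and there are at least $\tau$ such terms when $l\notin W$. Moreover,

$$\langle g-\langle g,u\rangle u,\rho\rangle=\langle g,\rho-u\rangle+\langle g,u\rangle(1-\langle u,\rho\rangle)=\langle g,\rho-u\rangle+o(\tau\sqrt L).$$

Dividing $g-\langle g,u\rangle u$ by $C\sqrt{n\tau}$, we obtain a vector $v\perp u$ with $\|v\|\le1$ and

$$\langle v,\rho^\iota_l\rangle\le\frac{o(1)}{\sqrt{\lambda L}}\ \text{ for all } l<n_0,\qquad\langle v,\rho^\iota_l\rangle\le-\frac{c_2}{\sqrt{\lambda L}}\ \text{ if also } l\notin W. \tag{5.11}$$

*Step 2: good segments.* Let $\zeta$ be standard Gaussian on $u^\perp$, and put

$$\Xi=\max_\rho\big\{\langle\zeta,\rho\rangle-\tfrac12t_*(1-\langle u,\rho\rangle)\big\}.$$

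Fix $y>0$. If $\Xi\ge y/\sqrt L$ and $x\ge t_*/2$, then $z=xu+\zeta$ satisfies $\langle z,u\rangle+\langle z,\rho\rangle\ge t_*+y/\sqrt L$ for some $\rho$. Summing Lemma 5.5(b) over blocks, with (5.10), gives

$$\Pr(\Xi\ge y/\sqrt L)\,\bar\Phi(t_*/2)\le C\bar\Phi\{t_*/2+y/(2\sqrt L)\}.$$

Hence $\Xi\le C_2/\sqrt L$ with probability at least $0.99$, for a constant $C_2$. Call $\zeta$ *good* if this bound holds, $|\langle\zeta,v\rangle|\le3$, and at every step

$$\big|\|B\zeta\|-\nu\big|+|\langle B\zeta,Bu\rangle|\le C\sqrt L,\qquad|\langle\zeta,\rho-u\rangle|\le C\sqrt L\|\rho-u\|.$$

Then $\zeta$ is good with probability at least $0.98$.

Put $C_3=2(C_1+C_2+1)$, $\Lambda=C_3\sqrt{\lambda/L}$ and $\kappa=4C_3\lambda/c_2$. Note that $\Lambda=o(1)$ and $\kappa=O(\sqrt L)$. The *segment* of a good $\zeta$ consists of the points

$$z=xu+\zeta+\kappa v,\qquad|x-t_*|\le2\Lambda.$$

On it we have $\|Bz\|=\nu+O(\sqrt L)$, $\langle z,\rho\rangle=t_*\{1+o(1)\}$, and

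$$\langle z,\rho\rangle\le x+C_2/\sqrt L+\kappa\langle v,\rho\rangle.$$

By (5.11), the last term is at most $o(\Lambda)$ at every step, and at most $-4\Lambda$ at steps outside $W$. Thus (5.6) and Lemma 5.6 show that the segment misses every $\mathcal H^\iota_l$ with $l\notin W$, $l<n_0$. They also show that $\psi^i<0$ at $x=t_*-\Lambda$.

By the choice of $l_0$, $\psi^i\ge0$ at $x=t_*+\Lambda$. Let $z(\zeta)$ be the first point between these two at which $\psi^i=0$.

For two points $z,\tilde z$ on segments of good vectors, the definition of $f$ gives

$$f(\tilde z)-f(z)=\{1+o(1)\}\langle\tilde z-z,\rho\rangle-\{1+o(1)\}\frac{t_*}{2n}\big(\|B\tilde z\|^2-\|Bz\|^2\big). \tag{5.12}$$

Put $D_1=\min(D,L^{-1/2})$. In both cases $L/n=o(D_1)$. Along one segment, therefore,

$$\psi^\iota(z+su)=\psi^\iota(z)+\{1+o(1)\}s+o(D_1),\qquad\iota=0,1. \tag{5.13}$$

*Step 3: the two boundaries do not coincide.* For good $\zeta$, put $\Psi(\zeta)=\psi^{i'}\{z(\zeta)\}$. Let $\mathcal Z$ be the set of good $\zeta$ with $|\Psi(\zeta)|\ge c_3D_1$. We show that $\Pr(\zeta\in\mathcal Z)\ge c$ for a small constant $c_3\in(0,1)$.

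In case (a), let $\xi=w/2$. In case (b), let $\xi\sim\mathcal N(0,d^{-1/2}P_V)$ be independent of $\zeta$, where $P_V$ projects onto $V$. In both cases $\xi\perp u$. The likelihood ratio of $\zeta\pm\xi$ to $\zeta$ has second moment $e^{1/4}$ or $(1-1/d)^{-d/2}$, and both are at most 2. Hence, for every measurable set $E$,

$$\Pr(\zeta\pm\xi\in E)\le\{2\Pr(\zeta\in E)\}^{1/2}. \tag{5.14}$$

In particular, $\zeta$, $\zeta+\xi$ and $\zeta-\xi$ are all good with probability at least $0.58$. Suppose that they are, and write $z=z(\zeta)$. Whenever $\psi^i(z\pm\xi)=O(D_1)$, (5.13) gives

$$\Psi(\zeta\pm\xi)=\psi^{i'}(z\pm\xi)-\psi^i(z\pm\xi)+o(D_1). \tag{5.15}$$

In case (a), $\|B(z+\xi)\|^2-\|Bz\|^2=O(\sqrt L)$ at all steps, except with probability $o(1)$. Then (5.12) gives $\psi^i(z+\xi)=o(D_1)$ and $\psi^{i'}(z+\xi)\ge\psi^{i'}(z)+D/3$. Thus

$$\Psi(\zeta+\xi)-\Psi(\zeta)\ge D_1/4.$$

In case (b), $D_1=D$. Except with probability $o(1)$, we have $\|\xi\|^2\asymp\sqrt d$ and $\|P_VB^\top Bz\|\le C\sqrt d$ at all steps. Conditioning on $\zeta$, we also get $|\langle Bz,B\xi\rangle|\le Cd^{1/4}\sqrt L=o(\sqrt d)$ at all steps, except with probability $o(1)$. Therefore

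$$\|B(z\pm\xi)\|^2=\|Bz\|^2+\|B\xi\|^2+o(\sqrt d).$$

The numerators of the scores of path $i$ in $W$ do not change under $\pm\xi$. So (5.12) yields

$$\psi^i(z\pm\xi)=-\frac{t_*}{2n}\|A_i\xi\|^2+o(D)=O(D).$$

For path $i'$, consider the step that attains $\psi^{i'}(z)$. Its numerators at $z+\xi$ and $z-\xi$ sum to at least twice its numerator at $z$. Both squared denominators are at most $\|Bz\|^2+\|A_{i'}\xi\|^2+o(\sqrt d)$. Hence

$$\psi^{i'}(z+\xi)+\psi^{i'}(z-\xi)\ge2\psi^{i'}(z)-\frac{t_*}{n}\|A_{i'}\xi\|^2-o(D).$$

By (5.15) and the hypothesis on $V$,

$$\Psi(\zeta+\xi)+\Psi(\zeta-\xi)-2\Psi(\zeta)\ge cD.$$

In either case, if $c_3$ is small, one of $\zeta,\zeta+\xi,\zeta-\xi$ lies in $\mathcal Z$ with probability at least $1/2$. By (5.14), $\Pr(\zeta\in\mathcal Z)\ge c$.

*Step 4: the volume of $\mathcal D$.* Let $\zeta\in\mathcal Z$. By (5.13), the points

$$z(\zeta)-\mathrm{sign}\{\Psi(\zeta)\}\,su,\qquad c_3D_1/4\le s\le c_3D_1/2,$$

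lie in $\mathcal D$. Translation by $\kappa v$ multiplies the Gaussian density at a good $\zeta$ by at least $e^{-3\kappa-\kappa^2/2}$. Thus, by (5.1),

$$\mu(\mathcal D)\ge cND_1\,\phi(t_*+2\Lambda)\,e^{-3\kappa-\kappa^2/2}\ge e^{-C\lambda^2}T\sqrt L\,D_1.\qquad\square$$

### 5.2. Proof of Theorem 3.3

Since $p_0$ is fixed and $k\to\infty$, Lemma 5.2 allows us to replace $\mathrm{OV}(k)$ by $\mathrm{ov}(k)=|M^0_k\cap M^1_k|$.

*Step 1: short lists agree.* Let $k\to\infty$ with $k\le T$. Let $t$ be the smallest winning score of either path before step $k$. Apply Lemma 5.5(a) to all directions of both paths before step $k$. By (5.8) and Lemma 5.2, $\omega\le C\sqrt{k/T}+o_P(1)$. Together with (5.6) and Lemma 5.4, this gives

$$\mu(\mathcal E^0_k\cup\mathcal E^1_k)\le1+2N\bar\Phi(t-\eta)e^{C\omega},\qquad2N\bar\Phi(t+\eta)-1\le k\{1+o_P(1)\}.$$

Since $\eta\sqrt L\to0$, the two normal tails are asymptotically equal. Another application of Lemma 5.4 yields

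$$\mathrm{ov}(k)/k\ge1-C\sqrt{k/T}-o_P(1). \tag{5.16}$$

This proves sufficiency in (ii). Because ov is nondecreasing, it also proves the lower bound in (i).

*Step 2: the first disagreements.* Let the horizon satisfy $cT\le\bar k\le n_0$. We apply Lemma 5.7 with $k=0$ and $\lambda=(\ln n)^{1/4}$, so that $3\tau=o(T)$ and $e^{-C\lambda^2}=n^{-o(1)}$.

Under (P2)(a), let $w$ be a unit null vector of $A_1$, chosen as a function of $A_1$. Then $\langle w,\rho^1_l\rangle=0$ for all $l$. The oracle path is equivariant under a common rotation of $\varepsilon$ and the columns of $Z$. Hence $(\langle w,\rho^0_l\rangle)_l$ has the law of $(\langle g,\rho^0_l\rangle/\|g\|)_l$, where $g\sim\gamma$ is independent of the data.

Here $\langle g,\rho^0_0\rangle$ is standard normal, and $\max_{l<T}|\langle g,\rho^0_l-\rho^0_0\rangle|=o_P(1)$ by (5.8). After a possible change of sign of $w$, hypothesis (a) therefore holds with probability tending to one, with $i=1$ and $D=1/(\sqrt n\ln n)$. We obtain $\mathfrak m(3\tau)\ge n^{-o(1)}\sqrt{n/L^3}$.

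Under (P2)(b), choose a subspace $V_0$ as in that condition, determined by the profiles, with dimension $d=\lceil n^\epsilon L^2\rceil=o(n)$. Put $J=\mathcal M_{\mathcal T}\cup M^0_T$ and

$$G=n^{-1/2}A_0^\top\big[\sigma^{-1}(A_0\varepsilon+b_0),\ A_0Z_J\big].$$

Use (5.5) with $F=A_0^\top A_0-I$ and with $F=P_{V_0}$, noting that $TL=o(n)$. We get

$$\|G-n^{-1/2}Z_{\{0\}\cup J}\|=o(1),\qquad s_{\min}(G)\ge1-o(1),\qquad\|P_{V_0}G\|=o(1).$$

The projection $P$ onto the column space of $G$ thus satisfies $\|PP_{V_0}\|=o(1)$. So $V=(I-P)V_0$ has dimension $d$, and the inequality in (P2)(b) holds on $V$ with $c_0/2$.

For $\xi\in V$, the vector $A_0\xi$ is orthogonal to $A_0\varepsilon+b_0$ and to the columns of $A_0Z_J$. This gives the other two requirements of hypothesis (b), with $i=0$. We obtain $\mathfrak m(3\tau)\ge n^{-o(1)}\sqrt d/L$.

In both cases, $\mathfrak m\ge n^{\epsilon/3}$ after $o(T)$ steps.

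*Step 3: amplification.* Suppose that $\mathfrak m(k)\ge n^{\epsilon/3}$. By Lemma 5.4, one of the two sets $J=M^i_k\setminus M^{i'}_{\bar k}$ has at least $\mathfrak m(k)/4$ elements. Let $w$ be the unit vector along $\sum_{j\in J}\bar z_j$. By (5.9) and (5.5), hypothesis (a) holds with $D=c\theta\sqrt{\mathfrak m(k)}$.

Write $x(k)=\mathfrak m(k)/T$. Lemma 5.7 gives a constant $C_4\ge1$ such that, for $1\le\lambda\le\sqrt{\ln n}$ and as long as the horizon is not exceeded,

$$x(k+3\lceil T/\lambda\rceil)\ge x(k)+e^{-C_4\lambda^2}\min\{1,\sqrt{x(k)}\}. \tag{5.17}$$

Fix $\lambda_0\ge1$. Put $\lambda_s^2=(3/2)^s\lambda_0^2$ and $x_s=\exp(-4C_4\lambda_s^2)$, so that

$$e^{-C_4\lambda_s^2}\sqrt{x_{s+1}}=x_s.$$

Let $s_*$ be the first index with $x_{s_*}\le1/n$. Then $\lambda_s^2\le\ln n$ for $s<s_*$, and Step 2 gives $x\ge x_{s_*}$. Apply (5.17) successively with $\lambda_{s_*-1},\dots,\lambda_0$. The total number of steps used is at most

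$$3T\sum_{s\ge0}\lambda_s^{-1}+o(T)<20T/\lambda_0.$$

Consequently,

$$\mathfrak m(k)\ge e^{-4C_4\lambda_0^2}\,T\qquad\text{for }20T/\lambda_0\le k\le\bar k. \tag{5.18}$$

If $k\asymp T$, take $\bar k=k$ and a sufficiently large fixed $\lambda_0$. Then (5.18) and Lemma 5.4 show that $\mathrm{ov}(k)/k$ is bounded away from one with probability tending to one.

*Step 4: the overlap up to step $n_0$.* Take $\bar k=n_0$. Use (5.18) with $\lambda_0=1$, and then (5.17) repeatedly with $\lambda=1$. This gives $\mathfrak m(k)\ge ck-CT$ for all $k\le n_0$.

By Lemma 5.4, $|M^0_l\triangle M^1_{l'}|\ge c\min(l,l')-CT$ for $l,l'\le n_0$. This cardinality is also at least $|l-l'|$. Thus (5.10) gives

$$L\,\mathrm{dist}^2(\rho^0_l,\rho^1_{l'})\ge c\max(l,l')/T-C.$$

Divide both paths into blocks of length $T$. By (5.6), Lemma 5.6 and Lemma 5.5(b),

$$\mu(\mathcal E^0_{n_0}\cap\mathcal E^1_{n_0})\le1+CT\sum_{s,s'\ge0}e^{-c\max(s,s')}\le CT.$$

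Condition (C5) gives $\sqrt{n_0\ln n}=o(T)$. Applying Lemma 5.4 to $\mathcal E^0_{n_0}$ and to $\mathcal E^0_{n_0}\setminus\mathcal E^1_{n_0}$, we conclude that $\mathrm{ov}(n_0)\le CT$.

*Step 5: the paths stay apart.* We claim that there is $c_5>0$ with the following property. If $n_0\le k<\bar n$ and $\mathrm{ov}(k)\le n_0/2$, then

$$\mathrm{dist}(\rho^i_k,\rho^{i'}_{l'})\ge c_5L^{-1/4}\qquad\text{for } i\ne i',\ l'\le k. \tag{5.19}$$

To prove this, we may assume that the distance is at most $L^{-1/4}$. The set $J=(M^i_k\setminus M^i_{k-n_0})\setminus M^{i'}_k$ has at least $n_0/2$ elements. If path $i$ selects $j\in J$ at step $l$, then (5.4) gives $\mathrm{dist}(\rho^i_l,\rho^{i'}_{l'})=o(1)$. By (5.3) and (5.7), $|\langle z_j,\rho^{i'}_{l'}\rangle|\ge c\sqrt L$, whereas $\langle z_j,\rho^i_k\rangle=0$. Testing against a suitably signed sum of these columns bounds the distance below by $c\theta\sqrt{|J|}$. This proves (5.19).

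Let $\mathcal B$ be the set of irrelevant $j$ with the following property: the two paths run without column $j$ have directions $\rho$ and $\rho'$, one from each path and both before step $\bar n$, such that

$$\mathrm{dist}(\rho,\rho')\ge c_5L^{-1/4},\qquad|\langle z_j,\rho\rangle|\ge t_\circ,\qquad|\langle z_j,\rho'\rangle|\ge t_\circ.$$

We bound $\mathrm E|\mathcal B|$ conditioning only on the $(U_k,X_k)$. The paths without column $j$ are independent of $z_j$, and they satisfy (5.4) except with probability $p^{-2}$. There are at most $CL^4$ pairs of blocks of length $T$. Lemma 5.5(b) therefore gives

$$\mathrm E|\mathcal B|\le1+CL^4\,n\,e^{-c\sqrt L}=o(T).$$

Hence $|\mathcal B|\le T$ with probability tending to one.

Suppose that $j$ joins the intersection of the lists at a step $k\ge n_0$ for which $\mathrm{ov}(k)\le n_0/2$. One path selects it at step $k$, and the other selects it at a step $l'\le k$. Removing column $j$ changes neither of the two corresponding directions. So (5.7) and (5.19) show that $j\in\mathcal B$.

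Since $T=o(n_0)$, induction on $k$ now gives

$$\mathrm{ov}(k)\le\mathrm{ov}(n_0)+|\mathcal B|\le CT\qquad\text{for all } k\le\bar n.$$

This completes the proof of (i), which implies (iii).

Finally, suppose that $k/T\not\to0$. Along a subsequence, either $k\asymp T$ or $k/T\to\infty$. Step 3 in the first case, and (iii) in the second, show that $\mathrm{ov}(k)/k$ does not tend to one. This completes the proof of (ii). □

### 5.3. Proofs of Theorems 3.1 and 3.2

By (C3) and (C5), $h^{-1}+nh^4=o(n^{1/3})=o(n/L)$. Lemma 5.1 therefore gives (P1) for the bandwidths $h$ and $rh$. It also gives (P2)(a) for the oracle and PFR, which proves Theorem 3.1.

For Theorem 3.2, take $A_0=I-S_{rh}$ and $A_1=I-S_h$. The subspace in Lemma 5.1 has dimension at least $c/h\ge n^{\epsilon/2}L^2$. Thus (P2)(b) holds with $\epsilon/2$ in place of $\epsilon$, and Theorem 3.3 applies. □
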